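# Sharp Inference under No Regret: The Cost of Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lomys and Magnolfi (2024) use Bayes coarse correlated equilibrium (BCCE) to build confidence regions for games played by no-regret algorithms. We ask how many periods any method needs to exploit these restrictions in full. We study aggregative games with $I$ agents, finite actions and types, i.i.d. private types, and a strict equilibrium in which actions vary with types. Expected average regret after $N$ periods is $O(N^{-\gamma})$, with $0<\gamma\le1$. A valid region that reliably excludes parameters violating BCCE by $\varepsilon$ per agent needs exponentially many periods in $I$. The exponent is at least $\max\{J(\varepsilon)/(1+\gamma),\,J(\varepsilon)-\overline\theta\}$, where $J$ is a rate-distortion function and $\overline\theta$ is the large-deviation cost of earning negative regret. This exponent is exact when types have strictly dominant actions. It is also exact in a two-price linear-demand game at all but two values of the cross-price effect. With strictly dominant actions, the original confidence region has zero coverage over an exponentially long range of sample sizes.

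**Keywords:** Regret Minimization; Bayes Coarse Correlated Equilibrium; Partial Identification; Sample Complexity; Rate Distortion.

**JEL Classification:** C12; C57; C72; D83.

## 1 Introduction

Online marketplaces bring together hundreds of sellers, many of whom price by algorithm. A researcher who wants to learn their costs may be unwilling to assume equilibrium, but willing to assume that the algorithms have little regret. Lomys and Magnolfi (2024), hereafter LM, turn this assumption into an econometric method. They retain a parameter when the empirical distribution of action profiles is an approximate Bayes coarse correlated equilibrium (BCCE) prediction at that parameter.

The method has two attractions. It uses all the restrictions of BCCE. And its tolerance, derived from regret bounds, is of order $I/\sqrt N$ with $I$ agents and $N$ periods. Together these suggest that about $I^2$ periods suffice to reject any parameter that violates BCCE by a fixed margin.

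In this paper, we show that no method can deliver this, and we determine what can be delivered. We consider large aggregative games with finite actions and types, i.i.d. private types, and a strict equilibrium in which actions vary with types. A region is *valid* if it covers whenever expected average regret is at most $CN^{-\gamma}$. It is *$\varepsilon$-sharp* if, in i.i.d. data, it reliably excludes parameters that violate BCCE by more than $\varepsilon$ per agent. We prove that a valid and $\varepsilon$-sharp region cannot exist with $N=e^{\rho I}$ periods if

$$\rho<\max\left\{\frac{J(\varepsilon)}{1+\gamma},\ J(\varepsilon)-\overline\theta\right\}.$$

Here $J(\varepsilon)$ is the least information an action must carry about a type to keep the loss from mistakes below $\varepsilon$. The number $\overline\theta$ measures how rare the opportunities are for all types to earn negative regret.

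The reason is that independent types generate exponentially many action profiles. A parameter can therefore be false because the true distribution of actions has too few profiles. The evidence for such a shortage is that profiles recur. But no-regret agents can produce recurrences themselves, by occasionally repeating an earlier period. They can pay for this out of their regret allowance, which gives the first term, or out of negative regret earned in other periods, which gives the second.

We then construct regions that attain the bound. The exponent is exact whenever types have strictly dominant actions, as in the many-seller version of LM's logit pricing game. More generally, it is exact when two thresholds computed from the payoffs coincide and are positive. If both thresholds are zero, it is exact against alternatives that reproduce the equilibrium action shares.

We also solve a linear-demand game with two prices and two equally likely costs, at all but two values of the cross-price effect. For small $\varepsilon$ and a weak cross-price effect, about $2^{2I/3}$ periods are necessary and sufficient at the regret rate $N^{-1/2}$, and about $2^{I/2}$ at the rate $N^{-1}$. Under strong strategic complementarity the requirement jumps to about $2^I$, and faster learning does not help.

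These results conflict with LM's coverage theorem. We locate the gap in its proof and show that their region can exclude the true parameter on every sample path.

**Related Literature.** Inference from no-regret play begins with Nekipelov, Syrgkanis, and Tardos (2015); Hartline (2026) surveys the area. Syrgkanis, Tamer, and Ziani (2021) and Magnolfi and Roncoroni (2023) base inference on the Bayes correlated equilibrium of Bergemann and Morris (2016). Galichon and Henry (2011) connect incomplete models to optimal transport. Li and Henry (2026) use that connection to obtain finite-sample coverage under arbitrary selection, together with consistency. Our question is how the sample size needed for uniform power grows with the number of agents.

The closest statistical work tests or estimates transport distances (Do Ba, Nguyen, Nguyen, and Rubinfeld, 2011; Deng, Li, and Wu, 2017; Niles-Weed and Rigollet, 2022). From it we take the idea of quantizing the data before testing. Those arguments lose constant factors in the covering radius. Such a loss is harmless in fixed dimension but would change our exponent, and we avoid it by combining a random codebook with transport duality. Counting coincidences follows Paninski (2008). The factor $1/(1+\gamma)$ has a precedent in Canonne, Jain, Kamath, and Li (2022), whose trade-off for total variation yields it when their tolerance is set to $N^{-\gamma}$.

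The function $J$ is a rate-distortion function with both marginals prescribed (Saldi, Linder, and Yüksel, 2015; Bai, Wu, and Özgür, 2023). We also use soft covering (Wyner, 1975; Cuff, 2013) and the classical comparison of sampling with and without replacement (Diaconis and Freedman, 1980). To our knowledge, the exact exponents and the role of negative regret are new.

**Road Map.** Section 2 sets up the model. Section 3 gives the lower bound, and Section 4 constructs confidence regions. Section 5 solves the pricing game. Section 6 concludes, and Appendix A contains the proofs.

## 2 Empirical Model

This section specializes LM's model to independent private values and states what we require of a confidence region. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and limits are taken as $I\to\infty$.

### 2.1 Strategic Interaction

**Dynamic Environment.** Agents $i=1,\dots,I$ share a finite action set $A_0$ and a finite type set $T_0$. Let $A:=A_0^I$ and $T:=T_0^I$. In period $n$, a type profile $t_n$ is drawn from $\psi:=\phi^{\otimes I}$, independently of the past, where $\phi$ has full support. Agents then choose $a_n\in A$, and agent $i$ receives $u_i(a_n,t_{i,n})$.

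As in LM, actions may depend on the past, on random devices, and on further signals about $t_n$. We call the joint law of $(a_n,t_n)_{n\le N}$ a *play*. Its realized empirical distribution is $Z_N$, with action marginal $q_N$.

**Structural Parameters.** A parameter $\lambda$ determines $\phi$ and the payoffs. We fix a candidate value and usually omit it from the notation.

**Regret.** The gain to type $\tau$ from deviating to $x\in A_0$ is

$$g_i(a,\tau;x):=u_i((x,a_{-i}),\tau)-u_i(a,\tau).$$

We assume $|g_i|\le K$, with $K$ independent of $I$. For $\nu\in\Delta(A\times T)$, let

$$R(i,\tau;\nu):=\max\Big\{0,\ \max_x\mathbb E_\nu\big[g_i(a,\tau;x)\mathbb 1\{t_i=\tau\}\big]\Big\},\qquad R(\nu):=\frac1I\sum_{i,\tau}R(i,\tau;\nu).$$

LM's regret $R_N(i,\tau)$ equals $R(i,\tau;Z_N)$. Write $\Pi(q,\psi)$ for the set of distributions with marginals $q$ and $\psi$.

**Definition 1** (BCCE Violation). *The violation of $q\in\Delta(A)$ at $\lambda$ is $v(q)=v(q;\lambda):=\min_{\nu\in\Pi(q,\psi)}R(\nu)$.*

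Thus $q$ is a BCCE prediction if and only if $v(q)=0$. When actions are i.i.d. from $q$, LM's identified set is $\{\lambda:v(q;\lambda)=0\}$.

### 2.2 Large Markets

The sets $A_0,T_0$ and the distribution $\phi$ stay fixed as $I$ grows. Let $\mu(a)\in\Delta(A_0)$ record the share of agents choosing each action.

**Assumption 1.**

1. *There is a continuous $u:A_0\times T_0\times\Delta(A_0)\to\mathbb R$ such that $\max_{i,a,\tau}|u_i(a,\tau)-u(a_i,\tau,\mu(a))|\to0$.*
2. *There is a nonconstant $f:T_0\to A_0$ such that, with $p$ the law of $f(\tau)$ under $\phi$,*

$$\ell(x,\tau):=u(f(\tau),\tau,p)-u(x,\tau,p)>0\quad\text{whenever }x\ne f(\tau).$$

The first part makes the game aggregative. The second says that $f$ is a strict equilibrium of the limit game, and $\ell$ is the loss from a mistake. We write $f(t):=(f(t_i))_i$.

### 2.3 Validity and Sharpness

Fix $\alpha\in(0,1/2)$, $C>0$, and $\gamma\in(0,1]$. A region $\widehat\Lambda$ is any function, possibly randomized, of the whole sequence $(a_1,\dots,a_N)$.

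**Definition 2** (Validity). *A play is admissible if $\mathbb E\sum_\tau R(i,\tau;Z_N)\le CN^{-\gamma}$ for every $i$. A region is valid at $\lambda$ if $\mathbb P(\lambda\in\widehat\Lambda)\ge1-\alpha$ under every admissible play.*

The proof of LM's Theorem 3 uses the algorithms only through such a bound, their inequality (19), with $\gamma=1/2$. Their Proposition 2 uses $\gamma=1$.

Say that $q$ *matches shares* if $\mathbb E_q\|\mu(a)-p\|\le I^{-1/4}$. Let $\mathbb P_q$ denote i.i.d. sampling from $q$.

**Definition 3** (Sharpness). *A region is $\varepsilon$-sharp at $\lambda$ if $\mathbb P_q(\lambda\in\widehat\Lambda)\le\alpha$ for every $q$ with $v(q)>\varepsilon$. It is locally $\varepsilon$-sharp if this holds for every such $q$ that matches shares.*

Requiring power only against i.i.d. data makes a lower bound stronger.

**Definition 4** (Critical Exponent). *Let $N=\lceil e^{\rho I}\rceil$ with $\rho>0$. The number $\rho^*$ is the critical exponent if a valid and $\varepsilon$-sharp region exists for all large $I$ when $\rho>\rho^*$, and fails to exist for all large $I$ when $\rho<\rho^*$. The local critical exponent is defined in the same way with local sharpness.*

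### 2.4 Illustration: A Many-Seller Pricing Game

Let $A_0=T_0=\{-1,1\}$ and let $\phi$ be uniform. Measured from a reference cost, seller $i$ has cost $\sigma t_i$ and price $m_0+a_i$. Demand is linear, and profit is

$$u_i(a,t_i)=\tfrac12(m_0+a_i-\sigma t_i)(m_0-a_i+\beta\bar a_{-i}).$$

Here $\bar a_{-i}$ is the average action of the other sellers and $m_0>2+|\beta|$. The cross-price effect $\beta$ is known. The parameter is the cost dispersion $\sigma\in[0,1]$. Expanding gives

$$g_i(a,\tau;x)=\tfrac12(x-a_i)(\beta\bar a_{-i}+\sigma\tau).\tag{1}$$

At $\sigma=1$, Assumption 1 holds with $f(\tau)=\tau$, uniform $p$, and $\ell(x,\tau)=\mathbb 1\{x\ne\tau\}$.

## 3 A Lower Bound on the Number of Periods

This section introduces the quantities that govern the sample size and then states the bound.

### 3.1 Information and Negative Regret

Write $\mathrm{MI}(\kappa)$ for the mutual information of a joint distribution, $H$ for entropy, and $h$ for binary entropy. Define

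$$J(\varepsilon):=\min\{\mathrm{MI}(\kappa):\kappa\in\Pi(p,\phi),\ \mathbb E_\kappa\ell\le\varepsilon\}.$$

This function is convex, nonincreasing, and continuous, with $J(0)=H(p)$. It is positive exactly when $\varepsilon<\mathbb E_{p\otimes\phi}\ell$. From now on we fix $\varepsilon>0$ in that range.

Next, view $\kappa\in\Delta(A_0\times T_0)$ as the cross-section of actions and types in one period, with marginals $\kappa_A$ and $\kappa_T$. Its share of mistakes and its contribution to the regret of type $\tau$ are

$$d(\kappa):=\kappa\{x\ne f(\tau)\},\qquad\Gamma_\tau(\kappa):=\sum_x\kappa(x,\tau)\big[u(f(\tau),\tau,\kappa_A)-u(x,\tau,\kappa_A)\big].$$

For $\theta\ge0$, let $\mathcal K_\theta:=\{\kappa:\mathrm{KL}(\kappa_T\,\Vert\,\phi)\le\theta\}$. These are the cross-sections whose type composition has probability at least about $e^{-\theta I}$.

**Definition 5** (Credit). *The game permits credit at level $\theta$ if some convex combination of the vectors $\Gamma(\kappa)$, $\kappa\in\mathcal K_\theta$, has all coordinates negative. It rules out credit at level $\theta$ if there is $y\in\mathbb R_+^{T_0}$ with $y\cdot\Gamma(\kappa)\ge d(\kappa)$ for all $\kappa\in\mathcal K_\theta$.*

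Let $\overline\theta$ be the infimum of the levels at which credit is permitted, with $\inf\emptyset=\infty$. Let $\underline\theta$ be the supremum of the levels at which it is ruled out, with $\sup\emptyset=0$. The two properties are incompatible. The first passes to higher levels and the second to lower ones, so $\underline\theta\le\overline\theta$.

If each $f(\tau)$ is strictly dominant in the limit game, then $\sum_\tau\Gamma_\tau$ is at least a positive multiple of $d$ everywhere. In that case $\underline\theta=\overline\theta=\infty$.

### 3.2 The Bound

**Theorem 1** (Lower Bound). *Suppose Assumption 1 holds, $N=\lceil e^{\rho I}\rceil$, and*

$$0<\rho<\max\left\{\frac{J(\varepsilon)}{1+\gamma},\ J(\varepsilon)-\overline\theta\right\}.$$

*For any sequence of valid regions and all large $I$, there is a distribution $q$ that matches shares, has $v(q)>\varepsilon$, and satisfies $\mathbb P_q(\lambda\in\widehat\Lambda)\ge1-\alpha-o(1)$.*

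Below the threshold, the worst-case power of every method is asymptotically no better than that of a method which ignores the data.

The proof uses a simple device. In each period, a public label is drawn uniformly from $\{1,\dots,M\}$. If the label is new, agents play an equilibrium. If it has appeared before, each agent repeats the action taken then. The actions have exactly the law of an i.i.d. sample from a random menu of $M$ profiles. Such a menu violates BCCE by more than $\varepsilon$ when $(\ln M)/I$ is below $J(\varepsilon)$. The repetitions cost average regret of order at most $N/M$. Agents can afford this if $N/M$ is below the allowance $N^{-\gamma}$, or below the available credit, which is about $e^{-\overline\theta I}$.

**Discussion.** For the first term in the bound, agents need only their own types, their own past actions, and the labels. The second term may use signals about other agents' types, which LM allow. Under full feedback and $\gamma=1/2$, the same plays can be produced, outside an event of vanishing probability, by algorithms with $O(\sqrt N)$ expected cumulative regret against every opponent. Appendix A.2 proves this too.

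### 3.3 Illustration: A Many-Seller Pricing Game

Take $\beta=0$, $\sigma=1$, $I=100$, $N=10^9$, $C=1$, and $\gamma=1/2$. With $M=2^{44}$, each seller's expected regret is at most $N/(2M)<N^{-1/2}$. By Fano's inequality, any $q$ with at most $M$ atoms satisfies $h(v(q))\ge0.56\ln2$, so $v(q)>0.13$.

Every valid region therefore retains $\sigma=1$, with probability at least $1-\alpha$, under some distribution for which $\sigma=1$ would make more than 13 percent of prices mistakes.

## 4 Econometrics

This section first examines LM's region. It then gives two constructions whose sample sizes complement Theorem 1.

### 4.1 Coverage of the Original Region

LM's Theorem 3 retains $\lambda$ if some $\nu\in\Pi(q_N,\psi)$ satisfies

$$R(i,\tau;\nu)\le\frac{K(i,\tau)\sqrt{\phi(\tau)\ln|A_0|}\ I|T_0|}{\alpha\sqrt N}\quad\text{for all }i,\tau,\tag{2}$$

where $K(i,\tau)$ is the payoff range of type $\tau$ of agent $i$. Let $\overline K:=\max_{i,\tau}K(i,\tau)$.

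**Proposition 1** (Zero Coverage). *Fix $I$. Suppose $g_i(a,\tau;f(\tau))\ge c_0>0$ whenever $a_i\ne f(\tau)$. If*

$$\frac{4\overline K^2|T_0|^3\ln|A_0|}{c_0^2\alpha^2}\,I^4<N\le\frac12\Big(\max_xp(x)\Big)^{-I},$$

*then the region defined by (2) excludes $\lambda$ for every sequence of actions.*

In the pricing game with $\beta=0$, $\sigma=1$, $I=100$, and $\alpha=0.05$, coverage is zero for all $10^{12}\le N\le2^{99}$, whichever algorithms the sellers use.

The gap lies in LM's equivalence (14). Small regret makes $Z_N$ approximately obedient. But the type marginal of $Z_N$ is the empirical distribution of type profiles, whereas the region requires it to be $\psi$.

### 4.2 Recalibrated Regions

A larger tolerance restores coverage. For a pair of types $(\tau,\tau')$, define

$$J_T(D):=\min\{\mathrm{MI}(\kappa):\kappa\in\Pi(\phi,\phi),\ \kappa\{\tau\ne\tau'\}\le D\}.$$

This function is also convex and continuous, with $J_T(0)=H(\phi)$.

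**Theorem 2** (Recalibrated BCCE Regions). *Let $N=\lceil e^{\rho I}\rceil$. In each case below there is $\varepsilon'<\varepsilon$ for which the conclusion holds for all large $I$.*

1. *If $\rho>J_T(\varepsilon/K)$, the rule that retains $\lambda$ when $v(q_N)\le\varepsilon'$ is valid and $\varepsilon$-sharp.*
2. *If Assumption 1 holds and $\rho>J(\varepsilon)$, the rule that retains $\lambda$ when either $v(q_N)\le\varepsilon'$ or $\mathbb E_{q_N}\|\mu(a)-p\|>I^{-1/8}$ is valid and locally $\varepsilon$-sharp.*

Part 1 does not require an aggregative game. It uses LM's linear program, with one tolerance pooled across the obedience constraints.

### 4.3 A Region Based on Coincidences

When credit is scarce, exponentially fewer periods suffice. Draw a codebook of type profiles from $\psi$. Assign each observed action profile to a codeword that explains it with small loss. Exclude $\lambda$ if too many observations share a codeword, or if action shares are often far from $p$. Appendix A.5 specifies the thresholds.

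**Theorem 3** (Coincidence Region). *Suppose Assumption 1 holds, $\underline\theta>0$, $N=\lceil e^{\rho I}\rceil$, and*

$$\rho>\max\left\{\frac{J(\varepsilon)}{1+\gamma},\ J(\varepsilon)-\underline\theta\right\}.$$

*Then the coincidence region is valid and $\varepsilon$-sharp for all large $I$.*

The difficulty is that an alternative need not resemble a small menu. The proof shows that any violation with typical action shares sends a fixed amount of probability to an exponentially small fraction of the codebook. After encoding, such an alternative generates many coincidences.

Theorems 1–3 combine as follows.

**Corollary 1** (Exact Exponent). *Suppose Assumption 1 holds and $\underline\theta=\overline\theta=\theta\in[0,\infty]$. The local critical exponent is*

$$\max\left\{\frac{J(\varepsilon)}{1+\gamma},\ J(\varepsilon)-\theta\right\}.$$

*If $\theta>0$, this is also the critical exponent. In particular, the critical exponent is $J(\varepsilon)/(1+\gamma)$ when each type has a strictly dominant action in the limit game.*

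Consider LM's logit pricing game with $I$ sellers, price coefficient $\eta$, and profits multiplied by $I$. The limit payoff is $(x-\tau)e^{\eta x}/\sum_{x'}\mu(x')e^{\eta x'}$. The last statement of the corollary applies whenever $(x-\tau)e^{\eta x}$ has a unique maximizer for each cost and that maximizer is not constant. At LM's regret rate, the exponent then tends to $\frac23H(p)$ as $\varepsilon\to0$.

## 5 Application: Pricing with Many Sellers

For the game of Section 2.4, we obtain the critical exponent against all alternatives, including the case $\theta=0$.

**Theorem 4** (Critical Exponent for Pricing). *Let $\sigma=1$, $0<\varepsilon<1/2$, and $|\beta|\ne1$. The critical exponent is*

$$\rho^*=\begin{cases}\ln2-h(\varepsilon)&\text{if }\beta>1,\\[4pt]\dfrac{\ln2-h(\varepsilon)}{1+\gamma}&\text{if }|\beta|<1,\\[10pt]\max\left\{\dfrac{\ln2-h(\varepsilon)}{1+\gamma},\ h\Big(\dfrac12-\dfrac1{2|\beta|}\Big)-h(\varepsilon)\right\}&\text{if }\beta<-1.\end{cases}$$

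*For $\beta>1$, it is attained by a rule of the form $v(q_N)\le\varepsilon'$.*

When $\beta>1$, a period in which everyone posts the same price earns credit, so sellers can finance repetitions with almost no net regret. LM's statistic, once recalibrated, then has the best possible exponent. When $|\beta|<1$, every mistake is costly, and faster learning helps the researcher. When $\beta<-1$, credit arises only in periods with an unusual composition of costs. Faster learning then helps until the regret allowance falls below the frequency of those periods.

One may ask whether the hard alternatives can be generated by any parameter in the model. For $\beta>1$ they can, and the consequence for estimation is severe.

**Proposition 2** (Uninformative Regions). *Let $\beta>1$, $0<D<1/2$, $\rho=\ln2-h(D)$, and $N=\lceil e^{\rho I}\rceil$. Consider any sequence of jointly measurable regions that are valid at every $\sigma\in[0,1]$. For all large $I$ there is a distribution $q$ such that:*

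1. *$q$ is a BCCE prediction at $\sigma=0$;*
2. *$v(q;\sigma)\ge\sigma D-o(1)$, uniformly in $\sigma$;*
3. *under $\mathbb P_q$, the expected Lebesgue measure of the region is at least $1-\alpha-o(1)$.*

The identified set thus shrinks to $\{0\}$. Yet at any exponent below $\ln2$, every valid region is asymptotically as large as the one that reports all of $[0,1]$ with probability $1-\alpha$. The researcher cannot tell dispersion in costs from coordinated randomization over price lists.

## 6 Conclusion

In the large games we study, using all the restrictions of BCCE costs exponentially many periods. The exponent depends on how much actions reveal about types, how fast regret vanishes, and how easily agents can earn negative regret.

The lower bound concerns uniform power. It leaves room for methods that give up sharpness or restrict the alternatives. In particular, it does not bear on LM's empirical application, which treats one seller at a time. Our bounds need not coincide when $\underline\theta<\overline\theta$. When both thresholds are zero, we determine the local exponent in general, but the unrestricted exponent only for the pricing game.

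## Appendix

## A Proofs for Sections 3–5

### A.1 Preliminaries

We use three standard results. The first two are in Boucheron, Lugosi, and Massart (2013, Chapters 3 and 6), and the third is in Cover and Thomas (2006, Chapter 11). Let $Y$ be a function of $k$ independent variables.

- **Bounded differences.** If changing one variable changes $Y$ by at most $c$, then $\mathbb P(Y\ge\mathbb EY+s)\le e^{-2s^2/(kc^2)}$.
- **Efron–Stein.** If $Y^{(l)}$ is any function of the variables other than the $l$th, then $\mathrm{Var}\,Y\le\sum_l\mathbb E(Y-Y^{(l)})^2$.
- **Method of types.** Let $\hat\phi$ be the empirical distribution of $I$ draws from $\phi$. Any attainable value $\phi'$ has probability at least $(I+1)^{-|T_0|}e^{-I\,\mathrm{KL}(\phi'\Vert\phi)}$. Also, $\mathbb P(\mathrm{KL}(\hat\phi\Vert\phi)>\theta)\le(I+1)^{|T_0|}e^{-\theta I}$.

The function $R$ is convex and satisfies $|R(\nu)-R(\nu')|\le K\|\nu-\nu'\|$. By maximal coupling, one marginal of $\nu$ can be replaced by a distribution at distance $s$, keeping the other marginal fixed and moving $\nu$ by at most $s$. Hence $v$ is convex and $K$-Lipschitz, and

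$$v(q)\le R(\tilde\nu)+K\|\tilde\psi-\psi\|\quad\text{for every }\tilde\nu\in\Pi(q,\tilde\psi).\tag{3}$$

Jensen's inequality and bounded differences then give

$$\mathbb P_q\big(v(q_N)\le v(q)-s\big)\le e^{-Ns^2/(2K^2)}.\tag{4}$$

Under Assumption 1, a deviation moves $\mu(a)$ by at most $2/I$. Therefore, uniformly in all arguments,

$$g_i(a,\tau;x)=u(x,\tau,\mu(a))-u(a_i,\tau,\mu(a))+o(1).\tag{5}$$

In particular, $0\le\ell\le K$. Define

$$\bar\ell(a,t):=\frac1I\sum_i\ell(a_i,t_i),\qquad W(q):=\min_{\nu\in\Pi(q,\psi)}\mathbb E_\nu\bar\ell.$$

**Lemma 1.** *Under Assumption 1, for every $\eta>0$ and every sufficiently small $\delta>0$, the following holds for all large $I$. Each $\nu\in\Delta(A\times T)$ with action marginal $q$ satisfies*

$$|R(\nu)-\mathbb E_\nu\bar\ell|\le\eta+2K\,q\{\|\mu(a)-p\|>\delta\}.$$

*The same bound holds for $|v(q)-W(q)|$. Both differences are $o(1)$, uniformly over $q$ with $\mathbb E_q\|\mu(a)-p\|\le I^{-1/8}$.*

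*Proof.* By (5) and continuity, $\|\mu(a)-p\|\le\delta$ implies that $g_i(a,\tau;x)$ is within $\eta$ of $\ell(a_i,\tau)-\ell(x,\tau)$. To bound $R(\nu)$ from above, use $\ell(x,\tau)\ge0$. To bound it from below, take $x=f(\tau)$. On the remaining profiles, use $|g_i|\le K$ and $0\le\ell\le K$. Minimizing over $\Pi(q,\psi)$ gives the second claim. The third follows from Markov's inequality, since $\eta$ is arbitrary. ∎

**Lemma 2.** *Under Assumption 1, let $r<J(\varepsilon)$. For all large $I$, every $q$ that matches shares and has at most $e^{rI}$ atoms satisfies $v(q)>\varepsilon$.*

*Proof.* Suppose not. Along a subsequence, Lemma 1 gives such $q$ and $\nu\in\Pi(q,\psi)$ with $\mathbb E_\nu\bar\ell\le\varepsilon+o(1)$. Let $\nu_i$ be the law of $(a_i,t_i)$, and let $\bar\nu:=I^{-1}\sum_i\nu_i$. Then

$$I\cdot\mathrm{MI}(\bar\nu)\le\sum_i\mathrm{MI}(\nu_i)\le\mathrm{MI}(\nu)\le H(q)\le rI.$$

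The first inequality is convexity of mutual information for a fixed type marginal. The second uses independence of types. The action marginal of $\bar\nu$ is $\mathbb E_q\mu(a)\to p$. Any limit point $\kappa$ of $\bar\nu$ therefore lies in $\Pi(p,\phi)$, with $\mathbb E_\kappa\ell\le\varepsilon$ and $\mathrm{MI}(\kappa)\le r$. This contradicts $r<J(\varepsilon)$. ∎

**Lemma 3.** *Let $(X_n)$ be adapted, with $|X_n|\le K$. Suppose its conditional means are at most $-m<0$ and its conditional second moments are at most $Vm$. Put $S_n:=X_1+\dots+X_n$ and $b:=\min\{1/K,1/(2V)\}$. Then*

$$\mathbb E\max\{S_N,0\}\le b^{-1}e^{-bmN/2},\qquad\mathbb P\Big(\max_{n\le N}S_n\ge s\Big)\le e^{-bs}.$$

*Proof.* We have $e^z\le1+z+z^2$ for $|z|\le1$. The conditional mean of $e^{bX_n}$ is thus at most $1-bm+b^2Vm\le e^{-bm/2}$. The first claim follows from $\max\{z,0\}\le e^{bz}/b$. The second is the maximal inequality for the supermartingale $e^{bS_n}$. ∎

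**Lemma 4** (Soft Covering; Wyner, 1975; Cuff, 2013). *Let $\kappa$ be the law of a pair of finite variables $(z,\tau)$, with $\tau\sim\phi$ and $\mathrm{MI}(\kappa)<\rho$. Let $N=\lceil e^{\rho I}\rceil$, and draw $z_{i,n}$ i.i.d. from the first marginal. Then $\tilde\psi(t):=N^{-1}\sum_n\prod_i\kappa(t_i\mid z_{i,n})$ satisfies $\mathbb E\|\tilde\psi-\psi\|\to0$.*

*Proof.* Choose $r\in(\mathrm{MI}(\kappa),\rho)$. The ratio $\tilde\psi(t)/\psi(t)$ averages $N$ independent copies of $Y:=\prod_i\kappa(t_i\mid z_i)/\phi(t_i)$, which has mean one. Split $Y$ according to whether $Y\le e^{rI}$. The first part has second moment at most $e^{rI}$. Hence

$$\mathbb E\|\tilde\psi-\psi\|\le\sqrt{e^{rI}/N}+2\kappa^{\otimes I}\{Y>e^{rI}\}.$$

The last term vanishes by the law of large numbers. ∎

### A.2 Proof of Theorem 1

**Repetition.** Take $\nu^*\in\Pi(q^*,\psi)$ and an integer $M$. Draw i.i.d. uniform labels from $\{1,\dots,M\}$, independently of types. If period $n$ has a new label, draw $a_n$ from $\nu^*(\cdot\mid t_n)$. Otherwise, repeat the action profile of the first period with that label. Given the past, a repetition has probability at most $N/M$.

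The profiles attached to new labels are i.i.d. from $q^*$ and independent of the labels. The law of the actions is therefore unchanged if we attach independent draws from $q^*$ to all $M$ labels in advance. Let $\hat q$ be the empirical distribution of those $M$ draws. Then

$$\text{the law of }(a_1,\dots,a_N)\text{ is the average of }\mathbb P_{\hat q}\text{ over }\hat q.\tag{6}$$

We now choose $\nu^*$ and $M$ so that the play is admissible. In both cases below, $\nu^*$ prescribes $a=f(t)$ with probability $1-o(1)$, and $N/M\to0$.

For fixed $(i,\tau,x)$, put $X_n:=g_i(a_n,\tau;x)\mathbb 1\{t_{i,n}=\tau\}$, with partial sums $S_n$. It suffices to show that $\mathbb E\max\{S_N,0\}=o(N^{1-\gamma})$, uniformly in $i$.

Suppose $x\ne f(\tau)$. By (5) and the law of large numbers, the conditional mean of $X_n$ is $-\phi(\tau)\ell(x,\tau)+o(1)$. Lemma 3 applies with constant $m$ and $V$, and gives $\mathbb E\max\{S_N,0\}\to0$. It remains to treat $x=f(\tau)$, for which $X_n=0$ whenever $a_n=f(t_n)$.

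**Case 1: $(1+\gamma)\rho<J(\varepsilon)$.** Let $\nu^*$ always prescribe $f(t)$, and take $M:=\lceil IN^{1+\gamma}\rceil$. Only repetitions contribute to $S_N$, so

$$\mathbb E\max\{S_N,0\}\le KN^2/M\le KN^{1-\gamma}/I.$$

**Case 2: $\rho+\overline\theta<J(\varepsilon)\le(1+\gamma)\rho$.** Choose $\theta<\theta'$ such that credit is permitted at level $\theta$ and $\rho+\theta'<J(\varepsilon)$. Put $w:=e^{-\theta'I}$. Since $0<\theta'<\gamma\rho\le\rho$, we have $w\to0$ and $wN\to\infty$.

There are finitely many $\kappa^k\in\mathcal K_\theta$, probabilities $\pi_k$, and $s>0$ with $\sum_k\pi_k\Gamma_\tau(\kappa^k)\le-3s$ for all $\tau$. Choose distributions $\kappa^k_I\to\kappa^k$ whose entries are multiples of $1/I$. Let $E_k$ be the set of type profiles whose empirical distribution is the type marginal of $\kappa^k_I$. By the method of types, $\psi(E_k)\ge w$ for large $I$.

Define $\nu^*$ as follows. Draw $k$ from $\pi$, independently of $t$. If $t\in E_k$, declare a credit period with probability $w/\psi(E_k)$. In a credit period, choose $a$ uniformly among the profiles whose joint empirical distribution with $t$ is $\kappa^k_I$. In all other periods, set $a=f(t)$.

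A credit period with index $k$ has probability $w\pi_k$, and conditional on it the agents are exchangeable. By (5), for large $I$,

$$\mathbb E_{\nu^*}\big[g_i(a,\tau;f(\tau))\mathbb 1\{t_i=\tau\}\big]=w\Big(\sum_k\pi_k\Gamma_\tau(\kappa^k)+o(1)\Big)\le-2sw.$$

Take $M:=\lceil IN/w\rceil$. For large $I$, the conditional mean of $X_n$ is at most $-(1-w/I)2sw+Kw/I\le-sw$. Its conditional second moment is at most $2K^2w$. Lemma 3, with $m=sw$ and $V=2K^2/s$, gives $\mathbb E\max\{S_N,0\}\to0$.

**The alternative.** In both cases the play is admissible for large $I$, and $\lim(\ln M)/I<J(\varepsilon)$. Setting $w:=0$ in Case 1, we have

$$\mathbb E\big[\mathbb E_{\hat q}\|\mu(a)-p\|\big]=\mathbb E_{q^*}\|\mu(a)-p\|\le\sqrt{|A_0|/I}+2w.$$

By Markov's inequality, $\hat q$ matches shares with probability $1-o(1)$. On that event, Lemma 2 gives $v(\hat q)>\varepsilon$. Validity and (6) give $\mathbb E[\mathbb P_{\hat q}(\lambda\in\widehat\Lambda)]\ge1-\alpha$. Some realization in the event therefore has $\mathbb P_{\hat q}(\lambda\in\widehat\Lambda)\ge1-\alpha-o(1)$. ∎

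**Worst-case guarantees.** Let $\gamma=1/2$ and suppose feedback is full. Let each type follow the instructions above until its cumulative regret exceeds $\sqrt N$, and then run Hedge (Freund and Schapire, 1997). Its expected cumulative regret is $O(\sqrt N)$ against any opponents and any instructions.

In the plays above, each of the $O(I)$ sums covered by Lemma 3 reaches $\sqrt N$ with probability at most $e^{-b\sqrt N}$, for a constant $b>0$. In Case 1, the remaining sums are all at most $K$ times the number of repetitions, whose mean is at most $\sqrt N/I$. So no type switches, with probability $1-o(1)$.

### A.3 Proof of Proposition 1

Let $\nu\in\Pi(q_N,\psi)$. The profile $f(t)$ has law $p^{\otimes I}$, and $q_N$ has at most $N$ atoms. Hence $\nu\{a=f(t)\}\le N(\max_xp(x))^I\le1/2$. Considering deviations to $f(\tau)$ gives

$$R(\nu)\ge\frac{c_0}I\sum_i\nu\{a_i\ne f(t_i)\}\ge\frac{c_0}{2I}.$$

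If $\nu$ satisfied (2), then $\sum_\tau\sqrt{\phi(\tau)}\le\sqrt{|T_0|}$ would give

$$R(\nu)\le\frac{\overline K|T_0|^{3/2}\sqrt{\ln|A_0|}\ I}{\alpha\sqrt N}.$$

The lower bound on $N$ makes the two inequalities incompatible. ∎

### A.4 Proof of Theorem 2

In both parts, sharpness follows from (4). In part 2 we also use Markov's inequality: if $q$ matches shares, then $\mathbb E_{q_N}\|\mu(a)-p\|>I^{-1/8}$ has probability at most $I^{-1/8}$.

For validity, note that $R(Z_N)=o_{\mathbb P}(1)$ uniformly over admissible plays. All other random error terms below depend only on types.

**Part 1.** Choose $D$ and $\varepsilon'$ with $KD<\varepsilon'<\varepsilon$ and $J_T(D)<\rho$. Let $\kappa$ attain $J_T(D)$. Define

$$\tilde\nu(a,t):=\frac1N\sum_n\mathbb 1\{a_n=a\}\prod_i\kappa(t_i\mid t_{i,n}).\tag{7}$$

Its action marginal is $q_N$. By Lemma 4, its type marginal is within $o_{\mathbb P}(1)$ of $\psi$. Separating the periods with $t_{i,n}=\tau$ from the others gives

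$$R(i,\tau;\tilde\nu)\le\kappa(\tau\mid\tau)R(i,\tau;Z_N)+\frac KN\sum_{n:\,t_{i,n}\ne\tau}\kappa(\tau\mid t_{i,n}).$$

Sum over $\tau$ and average over $i$. By the law of large numbers, $R(\tilde\nu)\le R(Z_N)+KD+o_{\mathbb P}(1)$. By (3), $v(q_N)\le\varepsilon'$ with probability tending to one.

**Part 2.** Choose $D<\varepsilon'<\varepsilon$ with $J(D)<\rho$, and let $\kappa$ attain $J(D)$. Work on the event $\mathbb E_{q_N}\|\mu(a)-p\|\le I^{-1/8}$, since otherwise $\lambda$ is retained.

Lemma 1 gives $\mathbb E_{Z_N}\bar\ell\le R(Z_N)+o(1)$. Every mistake has loss bounded away from zero. So the fraction of pairs $(i,n)$ with $a_{i,n}\ne f(t_{i,n})$ is $o_{\mathbb P}(1)$.

Define $\tilde\nu$ by (7), with $\kappa(t_i\mid f(t_{i,n}))$ in place of $\kappa(t_i\mid t_{i,n})$. Replacing each $a_{i,n}$ by $f(t_{i,n})$ changes $\mathbb E_{\tilde\nu}\bar\ell$ by $o_{\mathbb P}(1)$. After the replacement, it is an average of $NI$ bounded i.i.d. terms with mean at most $D$. Lemma 4 and maximal coupling now give $W(q_N)\le D+o_{\mathbb P}(1)$. By Lemma 1, the same bound holds for $v(q_N)$. ∎

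### A.5 Proof of Theorem 3

Rescale payoffs, together with $C$ and $\varepsilon$, so that $K=1$.

**Constants.** Choose a finite $\theta\in(0,\underline\theta)$ such that $\omega:=\min\{\gamma\rho,\theta\}$ satisfies $\rho+\omega>J(\varepsilon)$. Choose $D\in(0,\varepsilon)$ with $j:=J(D)<\rho+\omega$, and let $\kappa$ attain $J(D)$. Since $j>0$ and $0<\omega\le\rho$, there is $\rho'\le\rho$ with

$$\max\{j-\omega,\ j/2\}<\rho'<j.$$

Put $\eta:=(\varepsilon-D)/7$, and choose $0<\xi<\min\{\eta^2/3,\ j-\rho'\}$. Define

$$L:=\lceil e^{\rho'I}\rceil,\qquad M:=\lceil e^{(j+2\xi)I}\rceil,\qquad z:=e^{-(j-\xi)I}.$$

**Codebook.** Set $\kappa(\cdot\mid x):=\phi$ if $p(x)=0$. For $a\in A$ and $c\in T$, let

$$\iota(a,c):=\frac1I\sum_i\ln\frac{\kappa(c_i\mid a_i)}{\phi(c_i)}.$$

Say that $c$ *fits* $a$ if $|\iota(a,c)-j|\le\xi$ and $\bar\ell(a,c)\le D+\eta$. For each $c$, we have $\sum_ap^{\otimes I}(a)e^{I\iota(a,c)}=1$. Therefore

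$$p^{\otimes I}\{a:c\text{ fits }a\}\le z.\tag{8}$$

Call $a$ *typical* if $\|\mu(a)-p\|\le\delta$. Suppose the $c_i$ are drawn independently from $\kappa(\cdot\mid a_i)$. Then $\iota(a,c)$ and $\bar\ell(a,c)$ have variances $O(1/I)$. Their means are linear in $\mu(a)$, and at $\mu(a)=p$ they equal $j$ and $\mathbb E_\kappa\ell\le D$. For small $\delta$ and large $I$, such a draw thus fits any given typical $a$ with probability at least $1/2$. Fix such a $\delta$, small enough also for Lemma 1 with our $\eta$. Changing measure gives

$$\psi\{c:c\text{ fits }a\}\ge\tfrac12e^{-(j+\xi)I}\quad\text{for every typical }a.$$

Draw $c^1,\dots,c^M$ i.i.d. from $\psi$. The probability that some typical profile has no fitting codeword is at most $|A_0|^I\exp(-e^{\xi I}/2)$, which vanishes. The *index* of $a$ is the least $k$ such that $c^k$ fits $a$, if there is one.

**The region.** Select $L$ of the $N$ periods uniformly without replacement, independently of everything else. Among the selected observations, let $S$ be the number that have an index minus the number of distinct indices. Exclude $\lambda$ if more than a fraction $\eta/2$ of the selected observations are atypical, or if $S>IL^2z$. Changing one observation changes $S$ by at most one.

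**Validity.** Let $y$ rule out credit at level $\theta$. Consider $(a,t)$ whose cross-section $\hat\kappa$ lies in $\mathcal K_\theta$. Agents with $a_i=f(t_i)$ gain exactly zero from deviating to $f(t_i)$, so the error in (5) arises only for mistakes. For large $I$,

$$\frac1I\sum_iy_{t_i}\,g_i(a,t_i;f(t_i))\ge y\cdot\Gamma(\hat\kappa)-o(1)\,d(\hat\kappa)\ge\tfrac12d(\hat\kappa).$$

For any $(a,t)$, the left side is at least $-\max_\tau y_\tau$. Its time average is at most $R(Z_N)\max_\tau y_\tau$. By admissibility and the method of types, the expected time average of $d(\hat\kappa)$ is therefore

$$O\big(N^{-\gamma}+(I+1)^{|T_0|}e^{-\theta I}\big).$$

A period with $a_n\ne f(t_n)$ has $d(\hat\kappa)\ge1/I$. The expected number of selected periods of this kind is thus at most $Le^{-(\omega-o(1))I}$. This is $o(L^2z)$, because $j-\rho'<\omega$.

Replace each selected $a_n$ by $f(t_n)$. The new profiles are i.i.d. from $p^{\otimes I}$. For them, $S$ is at most the number of pairs with the same index, whose mean is at most $L^2z/2$ by (8). For the actual data, then, $\mathbb ES\le L^2z$ for large $I$. Markov's inequality gives $\mathbb P(S>IL^2z)\le1/I$.

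The same replacement shows that the expected fraction of atypical observations vanishes. Coverage therefore tends to one, uniformly over admissible plays.

**Sharpness.** Fix $q$ with $v(q)>\varepsilon$. If $q$ gives probability above $\eta$ to atypical profiles, the first exclusion criterion holds with probability at least $1-e^{-L\eta^2/2}$. Otherwise, Lemma 1 gives $W(q)>\varepsilon-3\eta=D+4\eta$.

By linear programming duality, there are $F:A\to\mathbb R$ and $G:T\to\mathbb R$ with

$$F(a)-G(t)\le\bar\ell(a,t)\ \text{ for all }a,t,\qquad\mathbb E_qF-\mathbb E_\psi G=W(q).$$

We may take $G(t)=\max_a[F(a)-\bar\ell(a,t)]$, and shift both functions so that $\mathbb E_\psi G=0$. Changing one type then changes $G$ by at most $1/I$, so

$$\psi\{G>\eta\}\le e^{-2\eta^2I}.\tag{9}$$

Averaging the dual constraint over $\psi$ gives $F\le1$. Since $\mathbb E_qF>D+4\eta$, it follows that $q\{F>D+2\eta\}\ge2\eta$. Let $B$ be the set of typical profiles with $F>D+2\eta$. Then $q(B)\ge\eta$.

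If $c$ fits some $a\in B$, then $G(c)\ge F(a)-\bar\ell(a,c)>\eta$. The function $G$ does not depend on the codebook. By (9) and Markov's inequality, at most $Me^{-\eta^2I}$ codewords have $G>\eta$, except with probability $e^{-\eta^2I}$.

Condition on a codebook that has this property and gives every typical profile an index. Put $m:=\max\{L,\lceil Me^{-\eta^2I}\rceil\}$. At most $m$ indices carry total $q$-probability at least $\eta$. By the choice of $\xi$, $mz$ vanishes exponentially fast.

An index of probability $s$ contributes $\chi(s):=Ls-1+(1-s)^L$ to $\mathbb ES$. The function $\chi$ is increasing and convex, with $\chi(0)=0$. For $Ls\le1$,

$$\chi(s)\ge\binom L2s^2-\binom L3s^3\ge\frac{L(L-1)s^2}3.$$

Jensen's inequality gives

$$\mathbb ES\ge m\,\chi(\eta/m)\ge\frac{\eta^2L(L-1)}{3m}.$$

Hence $\mathbb ES/(IL^2z)\to\infty$. Moreover $L^2z\to\infty$, because $\rho'>j/2$.

Deleting an observation lowers $S$ by one if its index is shared, and otherwise leaves $S$ unchanged. At most $2S$ observations have a shared index. By Efron–Stein, $\mathrm{Var}\,S\le2\mathbb ES$. Chebyshev's inequality now gives $\mathbb P(S>IL^2z)\to1$. All the bounds are uniform in $q$. ∎

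### A.6 Proof of Theorem 4

A coupling of two uniform signs is determined by the probability that they differ. Hence $J(\varepsilon)=\ln2-h(\varepsilon)$.

**Credit.** For a cross-section $\kappa$, let $e$ be its mean type, $d_\tau:=\kappa(-\tau,\tau)$, and $\Delta:=d_1-d_{-1}$. Its mean action is $\bar x=e-2\Delta$, and $|\Delta|\le d=d_1+d_{-1}$. By (1),

$$\Gamma_\tau=d_\tau(1+\tau\beta\bar x),\qquad\Gamma_1+\Gamma_{-1}=d+\beta e\Delta-2\beta\Delta^2.$$

Also, $\mathrm{KL}(\kappa_T\Vert\phi)=\ln2-h((1-|e|)/2)$, which increases strictly with $|e|$.

If $|\beta|<1$, actions are strictly dominant, so $\underline\theta=\overline\theta=\infty$.

If $\beta<-1$, then $\Gamma_1+\Gamma_{-1}\ge(1-|\beta e|)d$. Credit is thus ruled out at every level below

$$\theta_\beta:=\ln2-h\Big(\frac12-\frac1{2|\beta|}\Big).$$

At any higher level, we can take $e>1/|\beta|$, $d_{-1}=0$, and small $d_1>0$. Then $\Gamma_1<0=\Gamma_{-1}$. Averaging with the mirror image makes both coordinates negative. Hence $\underline\theta=\overline\theta=\theta_\beta>0$. Corollary 1 settles these two cases.

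If $\beta>1$, take $e=0$ and let everyone choose $-1$. Then $\Gamma_1=(1-\beta)/2<0=\Gamma_{-1}$. Averaging with the mirror image shows that $\overline\theta=0$. Theorem 1 gives the lower bound.

**Upper bound for $\beta>1$.** Let $\rho>\ln2-h(\varepsilon)$. Choose $D<\varepsilon'<\varepsilon$ with $\rho>\ln2-h(D)$. Define $\tilde\nu$ by (7), where $\kappa$ flips a type with probability $D$. Write $Z:=Z_N$. Then

$$\mathbb E_{\tilde\nu}\big[g_i(a,\tau;x)\mathbb 1\{t_i=\tau\}\big]\le(1-D)R(i,\tau;Z)+D\,\mathbb E_Z\big[g_i(a,\tau;x)\mathbb 1\{t_i=-\tau\}\big].\tag{10}$$

Formula (1) gives three pointwise inequalities:

$$\begin{aligned}g_i(a,\tau;-\tau)&\le g_i(a,-\tau;-\tau),\\ g_i(a,\tau;\tau)&\le g_i(a,-\tau;\tau)+2,\\ g_i(a,\tau;\tau)&\le g_i(a,-\tau;-\tau)+1+\tau\beta\bar a_{-i}.\end{aligned}$$

The last expectation in (10) is therefore at most $R(i,-\tau;Z)+U_\tau$, where

$$U_\tau:=\max\big\{0,\ \min\{2Z(t_i=-\tau),\,Y_\tau\}\big\},\qquad Y_\tau:=\mathbb E_Z\big[(1+\tau\beta\bar a_{-i})\mathbb 1\{t_i=-\tau\}\big].$$

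If both $Y_\tau$ are nonnegative, then $U_1+U_{-1}\le Y_1+Y_{-1}=1-\beta\mathbb E_Z[t_i\bar a_{-i}]$. Otherwise, one $U_\tau$ is zero and the other is at most $1+|\mathbb E_Zt_i|$. Consequently,

$$R(\tilde\nu)\le R(Z)+D+\frac1I\sum_i\Big(|\mathbb E_Zt_i|+\beta\big|\mathbb E_Z[t_i\bar a_{-i}]\big|\Big).\tag{11}$$

Let $\Sigma:=\mathbb E_Z[tt^\top]$, with largest eigenvalue $s_{\max}$. Its diagonal entries are one. Its other entries have mean zero and variance $1/N$, so $\mathbb Es_{\max}\le1+I/\sqrt N$.

For any function $X$ of $(a,t)$ with $|X|\le1$ and any Euclidean unit vector $b$, the Cauchy–Schwarz inequality gives $b\cdot\mathbb E_Z[tX]\le\sqrt{b^\top\Sigma b}$. Hence

$$\frac1I\sum_i\big|\mathbb E_Z[t_iX]\big|\le\sqrt{s_{\max}/I}.$$

Apply this with $X=1$ and with $X=\bar a:=I^{-1}\sum_ia_i$, noting that $|\bar a_{-i}-\bar a|\le2/I$. The last term of (11) is then $o_{\mathbb P}(1)$, uniformly over plays. By (3) and Lemma 4, the rule $v(q_N)\le\varepsilon'$ is valid for large $I$. By (4), it is $\varepsilon$-sharp. ∎

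### A.7 Proof of Proposition 2

Define $\nu^*$ as follows. With probability $1/I$, all sellers post the same uniformly drawn price, independently of costs. Otherwise, $a=t$. Apply the repetition device of Appendix A.2 with $M:=NI^2$. The resulting play does not depend on $\sigma$.

Fix $\sigma\in[0,1]$ and $(i,\tau,x)$, and take $K=1+\beta$. By (1), the mean of $g_i(a,\tau;x)\mathbb 1\{t_i=\tau\}$ is $(x-\tau)\sigma\tau/4\le0$ when $a=t$. In a common-price period, it is $(x\sigma\tau-\beta)/4\le-(\beta-1)/4$. Repetitions have conditional probability at most $I^{-2}$. For large $I$, the conditional mean of each regret increment is thus at most $-m$, where $m:=(\beta-1)/(8I)$.

Lemma 3, with $V=K^2/m$, shows that the play is admissible at every $\sigma\in[0,1]$ for large $I$. By Fubini's theorem, the expected measure of the region under this play is at least $1-\alpha$.

Now consider the random menu $\hat q$ in (6). We have $\mathbb E_{q^*}[(x-a_i)\bar a_{-i}]=-1/I$ for all $i$ and $x$. By bounded differences and a union bound, all $2I$ corresponding means under $\hat q$ are negative with probability $1-o(1)$. On that event, $\hat q\otimes\psi$ is a BCCE at $\sigma=0$. By Markov's inequality, we also have $\mathbb E_{\hat q}|\bar a|\le I^{-1/4}$ with probability $1-o(1)$.

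Take a realization with both properties and any $\nu\in\Pi(\hat q,\psi)$. Let $d:=I^{-1}\sum_i\nu\{a_i\ne t_i\}$. Fano's inequality and concavity of $h$ give

$$\ln M\ge\mathrm{MI}(\nu)\ge I(\ln2-h(d)),$$

so $d\ge D-o(1)$. Considering deviations to $x=\tau$ gives

$$R(\nu)\ge\sigma d-\beta\big(I^{-1/4}+2/I\big).$$

Thus claims 1 and 2 hold for $\hat q$ with probability $1-o(1)$. The measure of the region lies in $[0,1]$. By (6), one of these realizations also satisfies claim 3. ∎
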